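\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\amat{\mathbf{A}}
\def\bmat{\mathbf{B}}
\def\xmat{\mathbf{X}}
\def\imat{\mathbf{I}}
\def\x{\mathbf{x}}
\def\eps{\varepsilon}
\def\cT{\mathcal{T}}
\def\cI{\mathcal{I}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\MI{\mathrm{I}}
\def\Ent{\mathrm{H}}
\def\one{\mathbf{1}}

\title{Optimal Importance Sampling via Shapley Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data valuation is expected to divide credit according to the Shapley axioms and also to tell us which data to keep. Leverage scores were recently proposed as a surrogate for Shapley values that comes with a sampling guarantee. We prove that the Shapley value itself has such a guarantee. Keeping each datapoint with probability proportional to its Shapley value, oversampled by a logarithmic factor, preserves the learning problem to relative error $\eps$. This holds for every integer-valued monotone submodular utility with bounded single-point values, including the span utility. It holds for every class of classifiers, linear or not, valued by eluder dimension, where it gives agnostic active learning in one round of label requests. It also holds for the D-optimal utility, where the sample serves robust losses on which leverage sampling needs polynomially many points. The resulting sample sizes are optimal, up to constants, among all symmetric valuations. Conversely, a semivalue has this sampling property only if it is within constant factors of the Shapley value on every monotone submodular game. The proofs rest on an information sum that telescopes along the random arrival order defining the Shapley value.
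\end{abstract}

Data Shapley~\cite{gz,jia} is justified by axioms of fair division, but one of its main uses is to choose training data. The axioms say nothing about this use, and for general utilities selection by Shapley value can be no better than random~\cite{rethink,nash}. Several alternatives drop the efficiency axiom altogether~\cite{beta,banzhaf}. Mendoza-Smith~\cite{ms} proposed to connect valuation with decision quality through geometry. That paper values data by its span or by an optimal design criterion, uses ridge leverage scores in place of Shapley values, and argues that sampling by those scores nearly recovers the ridge regression solution.

That guarantee concerns the surrogate, and the surrogate is not the Shapley value of these utilities.\footnote{For the span utility, the scalars $1$ and $2$ are interchangeable but have leverage scores $1/5$ and $4/5$. So the symmetry claim in \cite[Theorem 1]{ms} fails as stated. We use no result of \cite{ms}.} The underlying question is therefore open: is the value singled out by the axioms a good sampling distribution? We show that it is. Our contributions are:
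(i) sampling theorems for the Shapley value of submodular utilities, of the D-optimal utility, and of a dimension utility for arbitrary non-linear classifiers;
(ii) matching lower bounds for every symmetric valuation; and
(iii) a characterization of the Shapley value among semivalues by its sampling property.
To our knowledge these are the first uniform relative-error guarantees for Shapley sampling.

\section{Shapley values as sampling scores}

\paragraph{Shapley value and importance sampling}
Let $n\ge2$ and let $U:2^{[n]}\to\R$ be monotone with $U(\emptyset)=0$. Write $U(S\mid T)=U(S\cup T)-U(T)$. The Shapley value $\phi_i$ is the expectation of $U(\{i\}\mid T)$, where $T$ is the set of points preceding $i$ in a uniformly random order. \emph{Shapley sampling with oversampling $\rho$} keeps the points independently with probabilities
\begin{equation}\label{eq:sampling}
p_i=\min\{1,\rho s_i\},\qquad s_i=\phi_i+1/n .
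\end{equation}
A kept point gets weight $w_i=1/p_i$, and the others get $w_i=0$. By efficiency, the expected sample size is at most $\rho\,(U([n])+1)$.

Throughout, $\eps,\delta\in(0,\frac12]$ and $C_0$ is a large absolute constant. All our upper bounds remain true if the $p_i$ are increased. Exact values are not needed either, since $O(\log(n/\delta))$ random arrival sequences give adequate scores (Appendix~\ref{app:compute}).

\paragraph{The span utility and other submodular utilities}
For a coalition $T$, let $N(T)=\{i:U(\{i\}\mid T)>0\}$ be the set of points that still have something to offer to an owner of $T$. Our first result says that a Shapley sample measures all of these sets correctly.

\begin{theorem}[Submodular utilities]\label{th:sub}
Let $U$ be monotone, submodular and integer-valued, with $U(\{i\})\le k$ for all $i$, where $k\ge1$. If $\rho\ge C_0\,k\log(n/\delta)/\eps^2$, then with probability at least $1-\delta$,
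\[
(1-\eps)\,|N(T)|\;\le\sum_{i\in N(T)}w_i\;\le\;(1+\eps)\,|N(T)|\qquad\text{for all }T\subseteq[n].
\]
\end{theorem}

The proof is in Appendix~\ref{app:discrete}. For the span utility $U(S)=\dim\operatorname{span}\{\x_i:i\in S\}$, over any field, we have $k=1$. Thus in dimension $d$ a sample of $O(d\log n/\eps^2)$ points preserves $|\{i:\x_i^\top\theta\ne0\}|$ for every $\theta$. For the edges of a graph, $\phi_i$ is the probability of lying in a random minimum spanning forest, and all multiway cuts are preserved.

Small sparsifiers for these problems are known from scores designed for the purpose~\cite{bk,kps,quanrud}. The new point is that the Shapley value works, with one logarithm. The closest result is sampling by edge connectivity~\cite{fhhp}, which implies the case of two-sided graph cuts with oversampling $O(\log^2n/\eps^2)$. Connectivity does not extend to general spans. For $n\ge2d$ generic vectors the inverse connectivities sum to at most $2$, while any spanning sample needs $d$ points.

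\paragraph{The D-optimal utility}
The span ignores magnitudes. To account for them, \cite{ms} turns to the D-optimal utility, which is also the information-gain valuation of~\cite{sim}. For $\xmat\in\R^{n\times d}$ with rows $\x_i^\top$ and $\lambda>0$, it is
\[
U_{\rm D}(S)=\log\det\big(\imat+\lambda^{-1}\xmat_S^\top\xmat_S\big).
\]
Its Shapley value is at least the leave-one-out gain, and hence at least the ridge leverage score. A guarantee for ridge regression follows at once. Much more is true. Let $\cF$ be the class of losses $f(z)=\varphi(z^2)$ with $\varphi:[0,\infty)\to[0,\infty)$ concave and $\varphi(0)=0$. It contains $|z|^p$ for $0<p\le2$ and the Huber, Cauchy, Welsch and Tukey losses at every scale. Put
\[
R_f(\theta)=\sum_i f(\x_i^\top\theta),\qquad \widetilde R_f(\theta)=\sum_i w_if(\x_i^\top\theta).
\]
Labels are handled by appending them as a column of $\xmat$. In the noiseless model of~\cite{ms} the residuals are $\x_i^\top(\theta-\theta_{\rm lin})$, so the valuation needs no labels.

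\begin{theorem}[D-optimal utility]\label{th:dopt}
Let $u=\max_iU_{\rm D}(\{i\})$. If $\rho\ge C_0\,(u+\log(n/\delta))/\eps^2$, then with probability at least $1-\delta$, for all $f\in\cF$ and all $\theta\in\R^d$,
\[
\big|\widetilde R_f(\theta)-R_f(\theta)\big|\;\le\;\eps R_f(\theta)+2n\,f\big(\sqrt{\eps\lambda/2}\,\|\theta\|_2\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:dopt}. If $f(z)\le z^2$, the right side is at most $\eps$ times the regularized risk $R_f(\theta)+n\lambda\|\theta\|_2^2$. A small $\lambda$ removes the additive term for losses of polynomial growth.

\begin{corollary}[Relative error]\label{cor:rel}
Let $\xmat$ have full column rank and choose coordinates with $\xmat^\top\xmat=\imat$. Fix $\alpha\in(0,2]$ and set $\lambda=n^{-1-6/\alpha}$. Shapley sampling with expected size $O(d\log^2n/(\alpha\eps)^2)$ gives, with probability at least $1-1/n$,
\[
|\widetilde R_f(\theta)-R_f(\theta)|\le2\eps R_f(\theta)
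\]
for all $\theta$ and all $f\in\cF$ such that $f(z)/z^\alpha$ is nondecreasing on $(0,\infty)$.
\end{corollary}

Jambulapati, Lee, Liu and Sidford~\cite{jlls} construct multiscale scores for prescribed losses, which may differ from point to point. For one Huber loss they need $O(d\eps^{-2}\log n\,\log^3(d\eps^{-1}\log n))$ points. Musco, Musco, Woodruff and Yasuda~\cite{mmwy} bound the sensitivities of robust losses by scores computed in random subsamples. That idea is related to our use of random orders, but for general losses it gives samples quadratic in $d$.

Leverage scores cannot replace the Shapley value here, even when mixed with uniform sampling. Take $d=1$, $f(z)=|z|$, $\theta=1$, and $m^j$ points equal to $m^{-j}$ for $j=1,2,3$, so that each group has loss $1$. Any such mixture has $p_i=\min\{1,a\x_i^2+b\}$. An expected size $B<m$ forces $a\le Bm$ and $b\le Bm^{-3}$, so the middle group is hit with probability at most $2B/m$. By Markov's inequality, the other two groups contribute $2.7$ or more with probability below $3/4$. Relative error $0.1$ with probability $0.9$ therefore requires $B=\Omega(n^{1/3})$.

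\paragraph{No symmetric valuation does better}
Call a sampling rule \emph{symmetric} if it keeps points independently, weights them by inverse probability, and gives identical points equal probabilities. Sampling by any valuation that obeys the symmetry axiom is such a rule.

\begin{theorem}[Optimality]\label{th:lower}
Let $d$ be large and $d^{-1/2}\le\eps\le1/20$. For each task below there is a dataset in $\R^d$ with $d\le n\le d^4$ on which every symmetric rule that succeeds with probability at least $1/2$ has the stated expected size.
\begin{enumerate}
\item[(a)] The conclusion of Theorem~\ref{th:sub} for the span utility requires $\Omega(d\log n/\eps^2)$ points.
\item[(b)] Relative error $\eps$ for all $\theta$ and all losses $\min\{z^2,\tau|z|\}$, $\tau>0$, requires $\Omega(d\log^2n/\eps^2)$ points.
\end{enumerate}
\end{theorem}

These bounds match Theorem~\ref{th:sub} with $k=1$ and Corollary~\ref{cor:rel} with $\alpha=1$. They concern sampling by scores. Choosing the points jointly can give smaller subsets, as it does for least squares~\cite{bss}.

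Dropping efficiency leads to the \emph{semivalues}~\cite{dnw}. For a probability measure $\mu$ on $[0,1]$, the semivalue $\phi_i^\mu$ is the expectation of $U(\{i\}\mid T)$, where we draw $t\sim\mu$ and put each other point in $T$ independently with probability $t$. The uniform measure gives the Shapley value.

\begin{theorem}[Characterization]\label{th:semi}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is a constant $K$ such that, for the span utility on every dataset, $\sum_i\phi_i^\mu\le K\,U([n])$, and the rule \eqref{eq:sampling} with $\phi^\mu$ and $\rho=K\log n$ retains the span with probability at least $1/2$.
\item[(b)] There are $c,c'>0$ with $ct\le\mu([0,t])\le c't$ for all $t\in[0,1]$.
\item[(c)] There are $c,c'>0$ with $c\phi_i\le\phi_i^\mu\le c'\phi_i$ for every monotone submodular utility and every $i$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. Leave-one-out and Banzhaf values fail (b). A Beta value, with density proportional to $t^{\beta-1}(1-t)^{\alpha-1}$, satisfies it exactly when $\beta=1$.

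\section{An active learning guarantee for arbitrary classifiers}

Linear structure is not needed. Let $\cH\subseteq[q]^n$, $q\ge2$, be any nonempty class of classifiers on a pool of $n$ points. Say that $S$ \emph{determines} $i$ if any two classifiers that agree on $S$ also agree at $i$. Let $U_\cH(S)$ be the length of the longest sequence in $S$ in which no point is determined by its predecessors. This is a discrete form of the eluder dimension~\cite{rvr}. It uses no labels and need not be submodular. For linear functions over a finite field it is the span utility.

\begin{theorem}[Agnostic active learning]\label{th:class}
Fix any labels $y\in[q]^n$. Let $R(h)=\sum_i\one[h(i)\ne y_i]$ and $\widetilde R(h)=\sum_iw_i\one[h(i)\ne y_i]$, where $w$ is a Shapley sample for $U_\cH$. Fix a minimizer $h^\star$ of $R$ over $\cH$. If $\rho\ge C_0\log(nq/\delta)/\eps^2$, then with probability at least $1-\delta$, for all $h\in\cH$,
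\begin{equation}
\big|(\widetilde R(h)-\widetilde R(h^\star))-(R(h)-R(h^\star))\big|\le\eps\,|\{i:h(i)\ne h^\star(i)\}|.\tag{A}
\end{equation}
Consequently, every minimizer $\widehat h$ of $\widetilde R$ over $\cH$ satisfies
\begin{equation}
R(\widehat h)\le\frac{1+\eps}{1-\eps}\,R(h^\star).\tag{Q}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:discrete}. One batch of $O(U_\cH([n])\log(nq/\delta)/\eps^2)$ label requests thus suffices, under adversarial label noise. Sensitivity sampling for general function classes pays the product of the eluder dimension and a log-covering number~\cite{wsy}, and here the second factor is absent. Brakensiek and Guruswami~\cite{bg} showed that every set system has a sparsifier of size near-linear in its non-redundancy, by a non-constructive entropy argument with several more logarithms. Some classes have $U_\cH([n])=n$, as they must. For thresholds on a line, no fixed batch short of the whole pool guarantees (Q).

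\section{Conclusion}

For span, design and dimension utilities, the Shapley value is itself a worst-case optimal sampling score. The reason is that $\phi_i$ bounds the time at which a random stream of data makes point $i$ predictable. Whatever is predictable at time $t$ is known to two independent streams of length $t$, and the information they share telescopes over dyadic $t$. Our results do not cover utilities defined by validation accuracy. We also do not know whether the term $u$ can be removed from Theorem~\ref{th:dopt}.

\newpage
\appendix

\section{A common reduction}\label{app:common}

We bound the bias of a hypothesis chosen after seeing the sample by its mutual information with the sample. This method is due to Russo and Zou~\cite{rz} and Xu and Raginsky~\cite{xr}, and a multiscale version appears in~\cite{aav}.

Let $L$ be $k\log(n/\delta)$ in Theorem~\ref{th:sub}, $u+\log(n/\delta)$ in Theorem~\ref{th:dopt}, and $\log(nq/\delta)$ in Theorem~\ref{th:class}. In each case $L\ge1$ and $e^{-L}\le\delta/n$. Put
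\[
\xi_i=w_i-1,\qquad \eta=\sqrt{L/\rho}\le\eps/\sqrt{C_0}.
\]
The letter $C$ denotes absolute constants that do not depend on $C_0$. If $\rho\ge n$ then all $w_i=1$, so assume $\rho<n$. Then $\eps\ge\eta\ge n^{-1/2}$. Also $|\xi_i|\le1/p_i\le n$ and $\E\xi_i^2\le1/p_i$.

\paragraph{Arrivals and scales}
Let each point arrive repeatedly, at the times of its own rate-one Poisson process. Call the whole process $\omega$, and take it independent of $w$. Let $S_t$ be the set of points that have arrived by time $t$. First arrivals come in uniformly random order, so
\begin{equation}\label{eq:owen}
\phi_i=\int_0^\infty e^{-t}\,\E\,U(\{i\}\mid S_t\setminus\{i\})\,dt=\int_0^\infty\E\,U(\{i\}\mid S_t)\,dt .
\end{equation}
This is Owen's formula~\cite{owen} after a change of variable.

Let $\cT$ be the set of powers of two in $[1/n,1/2]$, and let $t_0=\min\cT$. Then $|\cT|\le2L$ and $\sum_{t\in\cT}1/t\le2n$. For every nonnegative function $\psi$,
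\begin{equation}\label{eq:tele}
\sum_{t\in\cT}\frac{2\psi(t)-\psi(2t)}{t}=2\sum_{t\in\cT}\Big(\frac{\psi(t)}{t}-\frac{\psi(2t)}{2t}\Big)\le\frac{2\psi(t_0)}{t_0}.
\end{equation}
Only points in $\cI=\{i:p_i<1\}$ can have $\xi_i\ne0$. For these, $1/n\le s_i<1/\rho$, so there is a unique $t_i\in\cT$ with $20s_i<t_i\le40s_i$. Let $\cI_t=\{i\in\cI:t_i=t\}$. On $\cI_t$ we have $p_i\ge\rho t/40$.

\paragraph{The violating hypothesis}
In each proof there is a family of hypotheses $\theta$, with coefficients $c_i(\theta)\in[-1,1]$ and sizes $G(\theta)\ge\sum_i|c_i(\theta)|$. Every size is $0$ or at least $1$, and some \emph{null} hypothesis has size $0$. The goal is to show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:goal}
\Big|\sum_i\xi_ic_i(\theta)\Big|\le\eps G(\theta)\quad\text{for all }\theta.
\end{equation}
Suppose not. Then one of the two signs is violated with probability at least $\delta/4$. We treat the plus sign, since all the arguments apply equally to $-\xi$. Let $\theta=\theta(w)$ be a violator when one exists, and the null hypothesis otherwise. This random hypothesis takes finitely many values, and
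\[
W:=\E\,G(\theta)\ge\delta/4 .
\]
For $i\in\cI$ we will choose an event $\cE_i$, depending only on $\omega$, with $\Pr[\cE_i]\ge1/2$. Set $a_i=\one_{\cE_i}/\Pr[\cE_i]$. Then $0\le a_i\le2$, $\E a_i=1$, and $a_i$ is independent of $(w,\theta)$. Hence $\eps W\le\E\sum_{i\in\cI}\xi_ia_ic_i(\theta)$. For large $C_0$, we reach a contradiction once we prove
\begin{equation}\label{eq:target}
\E\sum_{i\in\cI}\xi_ia_ic_i(\theta)\le C\eta W.
\end{equation}

From now on, all entropies $\Ent$, mutual informations $\MI$ and conditional expectations are also conditioned on $\omega$. Entropies and informations are then averaged over $\omega$.

\begin{lemma}[One scale]\label{lem:scale}
Fix $t\in\cT$. For each $b$, let $\Psi_b$ be a function of $(w_i)_{i\in\cI_t}$ that changes by at most $\kappa_i(b)/p_i$ when $w_i$ alone changes, where $0\le\kappa_i(b)\le4$. Let $\overline\Psi_b$ be its mean over $w$ for fixed $b$. These objects may depend on $\omega$. Then for any random $b$,
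\[
\E\,\Psi_b(w)\le\E\,\overline\Psi_b+40\eta\,\E\sum_{i\in\cI_t}\kappa_i(b)^2+\frac{\eta}{L}\cdot\frac{\MI(w;b)}{t}.
\]
\end{lemma}

\begin{proof}
Fix $\omega$ and $b$, and reveal the $w_i$ one at a time. The Doob martingale of $\Psi_b$ has increments $(\one[w_i>0]-p_i)d_i$, where $d_i$ is predictable and $|d_i|\le\kappa_i/p_i$. Let $\zeta=\eta\rho t=Lt/\eta$. Then $\zeta|d_i|\le160\eta\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\log\E_w\,e^{\zeta(\Psi_b-\overline\Psi_b)}\le\zeta^2\sum_i\kappa_i^2/p_i\le40\zeta\eta\sum_i\kappa_i^2.
\]
The Donsker--Varadhan inequality states that $\E F(w,b)\le\MI(w;b)+\log\E e^{F(w',b)}$, where $w'$ is an independent copy of $w$. Apply it, given $\omega$, to $F=\zeta(\Psi_b-\overline\Psi_b-40\eta\sum_i\kappa_i^2)$, and average over $\omega$.
\end{proof}

\section{Proof of Theorems~\ref{th:sub} and~\ref{th:class}}\label{app:discrete}

We use the following notation in the two cases.
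\begin{itemize}
\item In Theorem~\ref{th:sub}, let $D(S)=\{i:U(\{i\}\mid S)=0\}$. A hypothesis is a set $F=D(T)$, and $D(F)=F$ by submodularity. Put $c_i=o_i=\one[i\notin F]$ and $G=n-|F|$. The null hypothesis is $[n]$.
\item In Theorem~\ref{th:class}, let $D(S)$ be the set of points determined by $S$. A hypothesis is a classifier $h$. Put $o_i=h(i)$, $c_i=\one[h(i)\ne y_i]-\one[h^\star(i)\ne y_i]$, and $G=|\{i:h(i)\ne h^\star(i)\}|$. The null hypothesis is $h^\star$.
\end{itemize}
Then \eqref{eq:goal} is Theorem~\ref{th:sub} in the first case and (A) in the second. Moreover (A) gives $R(\widehat h)-R(h^\star)\le\eps(R(\widehat h)+R(h^\star))$, which is (Q).

\begin{proof}[Proof of \eqref{eq:target}]
In both cases $D$ is monotone, and $U(\{i\}\mid S)\ge1$ whenever $i\notin D(S)$. Let $\tau_i$ be the first time at which $i\in D(S_t)$. By \eqref{eq:owen}, $\E\tau_i\le\phi_i$, so
\begin{equation}\label{eq:q1}
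\Pr[\tau_i>20s_i]\le1/8.
\end{equation}
Let $\cE_i$ be the event that $i\in D(S)$ for each of the four sets $S$ of points arriving in the intervals $((m-1)t_i,mt_i]$, $m=1,\dots,4$. By \eqref{eq:q1}, $\Pr[\cE_i]\ge1/2$.

Let $P_t=(a_ic_i(\theta))_{i\in\cI_t}$. Apply Lemma~\ref{lem:scale} with $\Psi_b=\sum_{i\in\cI_t}\xi_ib_i$, $\kappa_i(b)=|b_i|$ and $b=P_t$. Here $\overline\Psi_b=0$ and $\sum_t\E\|P_t\|_2^2\le2W$. So it suffices to prove
\begin{equation}\label{eq:entsum}
\sum_{t\in\cT}\Ent(P_t)/t\le CLW.
\end{equation}
Let $Y_t$ list the symbols $o_j(\theta)$ of the arrivals in $(0,t]$, and let $Y'_t$ list those in $(t,2t]$. For any variables, $\MI(P;Y)\le\MI(Y';Y)+\MI(P;Y\mid Y')$. Therefore
\begin{equation}\label{eq:commoninfo}
\Ent(P_t)\le\MI(Y_{2t};Y'_{2t})+\Ent(P_t\mid Y_{2t})+\Ent(P_t\mid Y'_{2t}).
\end{equation}

\noindent\textbf{The shared information.}
Let $L_0=\log(n/\delta)$. Suppose a variable $V$ takes at most $q$ values and differs from a fixed value with probability $\pi$. Its cross-entropy against the law that spreads mass $e^{-4L_0}$ evenly over the other values gives
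\begin{equation}\label{eq:sparse}
\Ent(V)\le\pi(\log q+4L_0)+2e^{-4L_0}.
\end{equation}
Exactly $G(\theta)$ of the symbols $o_j$ differ from their null values, and $2ne^{-4L_0}\le W$. Hence $\sum_j\Ent(o_j)\le CLW$. Put $\psi(t)=\Ent(Y_{2t})$. By subadditivity, $\psi(t)\le2t\sum_j\Ent(o_j)$. The first term on the right of \eqref{eq:commoninfo} equals $2\psi(t)-\psi(2t)$, so by \eqref{eq:tele} it contributes at most $CLW$ to \eqref{eq:entsum}.

In Theorem~\ref{th:class} the other two terms vanish, by the definition of $\cE_i$. This finishes that case.

\medskip\noindent\textbf{The conditional entropies in Theorem~\ref{th:sub}.}
Let $S$ and $S'$ be the sets of points arriving in $(0,t]$ and $(t,2t]$. Put
\[
K=F\cap(S\cup S'),\qquad Q=\{i\in\cI_t:a_i\ne0\}\subseteq D(S)\cap D(S').
\]
The set $K$ is known from $Y_{2t}$ and $\omega$. Build a set $J$ by repeatedly adding a point of $F\cap Q$ that lies outside $D(K\cup J)$. Each addition raises $U(K\cup J)$ by at least one, so $|J|\le U(Q\mid K)$. At the end $F\cap Q=D(K\cup J)\cap Q$, because $K\cup J\subseteq F=D(F)$. Thus $J$, $Y_{2t}$ and $\omega$ determine $P_t$. Applying \eqref{eq:sparse} to the $n$ membership indicators of $J$,
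\[
\Ent(P_t\mid Y_{2t})\le\Ent(J)\le5L_0\,\E\,U(Q\mid K)+2ne^{-4L_0}.
\]
Submodularity, applied to $S\cup K\cup Q$ and $S'\cup K\cup Q$, gives $U(S\cup K)+U(S'\cup K)\ge U(S\cup S')+U(K\cup Q)$. Subtract $2U(K)$ and use diminishing returns to get
\[
U(Q\mid K)\le U(S\mid S\cap F)+U(S'\mid S'\cap F)-U(S\cup S'\mid K).
\]
The expectation of the right side is $2\chi(t)-\chi(2t)$, where
\[
\chi(t)=\E\,U(S_t\mid S_t\cap F)\le k\,\E|S_t\setminus F|\le ktW.
\]
By \eqref{eq:tele}, $\sum_t\Ent(P_t\mid Y_{2t})/t\le10kL_0W+4n^2e^{-4L_0}\le CLW$. The third and fourth intervals give the same bound for $Y'_{2t}$. This proves \eqref{eq:entsum}.
\end{proof}

\section{Proof of Theorem~\ref{th:dopt}}\label{app:dopt}

Points are now predicted only approximately, so we observe them through Gaussian noise and follow the posterior mean. Gaussian channels and posterior means have recently been used to study suprema of Gaussian, Bernoulli and sub-Gaussian processes~\cite{zadik,lz,subg}. We use four standard facts.

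\begin{itemize}
\item \emph{Mecke's formula}~\cite[Theorem 4.1]{lp}. For $\Phi\ge0$,
$\E\sum_{(j,s)\in\omega}\Phi(j,s,\omega)=\sum_j\int\E\,\Phi(j,s,\omega\cup\{(j,s)\})\,ds$.
\item \emph{I-MMSE}~\cite{gsv}. Let $V$ have finite variance, let $e$ be an independent standard Gaussian vector, and let $T=V+\sigma e$. Then $\E\|V-\E[V\mid T]\|_2^2\le2\sigma^2\,\MI(V;T)$. Indeed, the information is half the integral of the minimum mean-square error over signal-to-noise ratios in $[0,\sigma^{-2}]$, and that error is nonincreasing.
\item \emph{Contraction with an offset}~\cite{mz}. If $\varphi_i$ is $K_i$-Lipschitz and the $\epsilon_i$ are independent uniform signs, then for any functions $\Phi$ and $l_i$,
\[
\E\sup_v\Big[\Phi(v)+\sum_i\epsilon_i\varphi_i(l_i(v))\Big]\le\E\sup_v\Big[\Phi(v)+\sum_i\epsilon_iK_il_i(v)\Big].
\]
\item \emph{Matrix Bernstein}~\cite{tropp}. Let $\mathbf{Z}_i$ be independent centered symmetric matrices of dimension at most $n$, with $\|\mathbf{Z}_i\|\le\nu$ and $\|\sum_i\E\mathbf{Z}_i^2\|\le\nu$. Then $\Pr[\|\sum_i\mathbf{Z}_i\|>x]\le2ne^{-x^2/(3\nu)}$ for $0<x\le1$.
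\end{itemize}

\paragraph{Reduction to one loss}
Let $g(z)=\min\{1,z^2\}$, and set
\[
z_i=\x_i^\top\theta,\qquad c_i(\theta)=g(z_i),\qquad G(\theta)=\sum_ig(z_i)+n\lambda\|\theta\|_2^2 .
\]
Since $w_i\le n/\rho$, Chernoff's bound gives $\sum_iw_i\le2n$ except with probability $e^{-\rho/3}\le\delta/2$. Assume this, and assume \eqref{eq:goal} for all $\theta\in\R^d$. Let $f(z)=\min\{\tau^2,z^2\}$. Applying \eqref{eq:goal} to $\theta/\tau$ bounds $|\widetilde R_f-R_f|$ by $\eps R_f+\eps n\lambda\|\theta\|_2^2$. The same difference is also at most $2n\tau^2$. Together these give the theorem for this $f$. On any finite set of arguments, a loss in $\cF$ is a nonnegative combination of such losses, by linear interpolation of $\varphi$. So the theorem follows for all of $\cF$.

If $0<G(\theta)<1$, then replacing $\theta$ by $\theta/\sqrt{G(\theta)}$ multiplies both sides of \eqref{eq:goal} by $1/G(\theta)$. If $G(\theta)>n^3$, the left side is at most $n^2\le\eps G(\theta)$. We may therefore take the hypotheses to be $\theta=0$ and those with $1\le G(\theta)\le n^3$. They satisfy $|z_i|\le e^L$, because $\|\x_i\|_2^2\le\lambda e^u$. Let $\theta=\theta(w)$ be as in Appendix~\ref{app:common}. It remains to prove \eqref{eq:target}.

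\paragraph{The events $\cE_i$}
For $t\in\cT$, let
\[
\amat_t=\frac{t}{t_0}\lambda\imat+\sum_{(j,s)\in\omega,\ s\le t}\x_j\x_j^\top,\qquad \ell_i(t)=\x_i^\top\amat_t^{-1}\x_i,\qquad Z_i=\sum_{t\in\cT}t\min\{1,\ell_i(t)\}.
\]
Define $\amat'_t$ and $\ell'_i(t)$ in the same way from the arrivals in $(t,2t]$. For $s\in(t/2,t]$, the matrix determinant lemma gives
\[
U_{\rm D}(\{i\}\mid S_s\setminus\{i\})\ge\log(1+\ell_i(t))\ge(\log2)\min\{1,\ell_i(t)\}.
\]
By \eqref{eq:owen}, $\E Z_i\le(2e^{1/2}/\log2)\,\phi_i\le5\phi_i$. Hence
\begin{equation}\label{eq:q2}
\Pr[Z_i>20s_i]\le1/4.
\end{equation}
If $Z_i\le20s_i$, then $Z_i<t_i$, so $\ell_i(t)<1$ for all $t\ge t_i$. Let $\cE_i=\{Z_i\le20s_i,\ \ell'_i(t_i)<1\}$. Since $\ell'_i(t_i)$ and $\ell_i(t_i)$ have the same law, $\Pr[\cE_i]\ge1/2$.

The next lemma splits each $z_i$ into two parts. The first carries little information about the sample. The second lies in one ellipsoid that is common to all scales.

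\begin{lemma}[Decomposition]\label{lem:dec}
There are random vectors $\bar\theta_t$ for $t\in\cT$, a random vector $v$, and vectors $\beta_i$ depending only on $\omega$, with the following properties. For $i\in\cI$ put $b_i=\x_i^\top\bar\theta_{t_i}$ and $r_i=z_i-b_i$.
\begin{enumerate}
\item[(a)] $\sum_{t\in\cT}\MI(w;\bar\theta_t)/t\le CLW$.
\item[(b)] $r_i=\langle\beta_i,v\rangle$ and $\E\|v\|_2^2\le CW$. On $\cE_i$, $\|\beta_i\|_2^2\le100s_i$.
\item[(c)] On $\cE_i$, $\Pr[|r_i|>\frac14\mid\omega]\le e^{-4L}$ and $\E[r_i^2\mid\omega]\le\E g(z_i)+e^{-4L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma^2=1/(C_1L)$ for a large absolute constant $C_1$. Each arrival of point $j$ reveals $z_j+\sigma e$. Each of the times $t_0,2t_0,3t_0,\dots$ reveals $\sqrt\lambda\,\theta+\sigma e$. Every occurrence of $e$ is a fresh standard Gaussian of the appropriate dimension. Let $Y_t$ and $Y'_t$ be the observations in $(0,t]$ and $(t,2t]$. For $t\in\cT$ define
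\begin{gather*}
\widehat\theta_t=\E[\theta\mid Y_t],\qquad\widehat\theta'_t=\E[\theta\mid Y'_t],\qquad\bmat_t=\amat_t^{-1}+(\amat'_t)^{-1},\\
T_t=\widehat\theta_t+\sigma\bmat_t^{1/2}e,\qquad\bar\theta_t=\E[\theta\mid T_t]=\E[\widehat\theta_t\mid T_t].
\end{gather*}
Set $\widehat\theta_1=\theta$, and write $\|x\|_{\amat}^2=x^\top\amat x$.

\medskip\noindent\textbf{A thresholding bound.}
Suppose we observe $z+\nu$, where $\nu$ has sub-Gaussian norm $O(\sigma)$ and may depend on $z$. Estimate $z$ by moving the observation towards zero by $1/2$, stopping at zero. The error is at most $\min\{1,|z|\}$ if $|\nu|\le1/2$, and at most $2|\nu|$ otherwise. The posterior mean does at least as well in mean square. So for large $C_1$, given any data that determine $z+\nu$,
\begin{equation}\label{eq:thr}
\E\,(z-\E[z\mid\text{data}])^2\le\E g(z)+e^{-4L}.
\end{equation}

\noindent\textbf{Part (c).}
Fix $\omega\in\cE_i$ and let $t=t_i$. The least-squares estimate of $z_i$ from $Y_t$ has centered Gaussian error of variance $\sigma^2\ell_i(t)\le\sigma^2$. If an estimate has error $\nu$, then the posterior mean from the same data has error $\nu-\E[\nu\mid\text{data}]$, whose sub-Gaussian norm is at most twice that of $\nu$. So $\x_i^\top\widehat\theta_t-z_i$ has sub-Gaussian norm $O(\sigma)$. Since $\x_i^\top\bmat_t\x_i\le2$, the same holds for $\x_i^\top T_t-z_i$, and then for $r_i$. This gives the tail bound for large $C_1$, and \eqref{eq:thr} gives the second moment.

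\medskip\noindent\textbf{The estimation errors telescope.}
For $t\in\cT$, let
\[
m(t)=\sum_j\E\,\big(z_j-\E[z_j\mid Y_t,\ z_j+\sigma e]\big)^2+\frac{\lambda}{t_0}\E\|\theta-\widehat\theta_t\|_2^2,
\]
and let $m(1)=0$. Mecke's formula gives $\E\|\theta-\widehat\theta_{t'}\|_{\amat_t}^2=t\,m(t')$ for $t'\in\{t,2t\}$. Conditional expectations are orthogonal projections given $\omega$, so
\[
\Delta_t:=\E\|\widehat\theta_{2t}-\widehat\theta_t\|_{\amat_t}^2=t\,(m(t)-m(2t)).
\]
By \eqref{eq:thr} and $1/t_0\le n$,
\begin{equation}\label{eq:energy}
\sum_{t\in\cT}\Delta_t/t=m(t_0)\le W+ne^{-4L}\le2W.
\end{equation}

\noindent\textbf{Part (a).}
Let $\psi(t)=\MI(\theta;Y_t)$ and $\iota_t=\MI(Y_t;T_t)$. By the chain rule and data processing,
\[
\iota_t\le\MI(Y'_t;T_t)+\MI(Y_t;T_t\mid Y'_t)\le\MI(Y'_t;Y_t)+\MI(Y_t;T_t\mid Y'_t).
\]
Since $Y_t$ and $Y'_t$ are independent given $\theta$ and $\omega$, we have $\MI(Y'_t;Y_t)=2\psi(t)-\psi(2t)$. The last term is at most the expected relative entropy of $\mathcal N(\widehat\theta_t,\sigma^2\bmat_t)$ with respect to $\mathcal N(\widehat\theta'_t,\sigma^2\bmat_t)$. Using $\bmat_t^{-1}\preceq\amat_t$ and $\bmat_t^{-1}\preceq\amat'_t$, this is
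\[
\frac{1}{2\sigma^2}\E\|\widehat\theta_t-\widehat\theta'_t\|_{\bmat_t^{-1}}^2
\le\frac{1}{\sigma^2}\Big(\E\|\widehat\theta_t-\widehat\theta_{2t}\|_{\amat_t}^2+\E\|\widehat\theta'_t-\widehat\theta_{2t}\|_{\amat'_t}^2\Big)=\frac{2\Delta_t}{\sigma^2}.
\]
The equality holds because the two time intervals are exchangeable. By \eqref{eq:tele} and \eqref{eq:energy},
\[
\sum_{t\in\cT}\iota_t/t\le2\psi(t_0)/t_0+4W/\sigma^2.
\]
The observations are independent given $\theta$, so
\[
\frac{\psi(t_0)}{t_0}\le\frac{n\lambda\,\E\|\theta\|_2^2}{2\sigma^2}+\sum_j\MI(z_j;z_j+\sigma e).
\]
The $j$-th information is at most the expected relative entropy of $\mathcal N(z_j,\sigma^2)$ with respect to any fixed law. Take the law $(1-e^{-4L})\,\mathcal N(0,\sigma^2)+e^{-4L}\,\mathcal N(0,e^{2L})$. If $|z_j|\le1$, its first component gives the bound $z_j^2/(2\sigma^2)+2e^{-4L}$. If $1<|z_j|\le e^L$, its second component gives $5L+\log(1/\sigma)+1\le CL$. Thus $\MI(z_j;z_j+\sigma e)\le CL\,\E g(z_j)+2e^{-4L}$, and
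\begin{equation}\label{eq:info}
\sum_{t\in\cT}\iota_t/t\le CLW.
\end{equation}
Data processing gives $\MI(w;\bar\theta_t)\le\iota_t$, which proves (a).

\medskip\noindent\textbf{Part (b).}
Define two vectors, each with two blocks for every $t\in\cT$:
\begin{align*}
v&=\Big(t^{-1/2}\amat_t^{1/2}(\widehat\theta_{2t}-\widehat\theta_t),\ \ t^{-1/2}\bmat_t^{-1/2}(\widehat\theta_t-\bar\theta_t)\Big)_{t\in\cT},\\
\beta_i&=\Big(\one[t\ge t_i]\,t^{1/2}\amat_t^{-1/2}\x_i,\ \ \one[t=t_i]\,t^{1/2}\bmat_t^{1/2}\x_i\Big)_{t\in\cT}.
\end{align*}
Then $\langle\beta_i,v\rangle=\x_i^\top(\theta-\widehat\theta_{t_i})+\x_i^\top(\widehat\theta_{t_i}-\bar\theta_{t_i})=r_i$. On $\cE_i$,
\[
\|\beta_i\|_2^2=\sum_{t\ge t_i}t\,\ell_i(t)+t_i\big(\ell_i(t_i)+\ell'_i(t_i)\big)\le Z_i+2t_i\le100s_i .
\]
I-MMSE, applied given $\omega$ to $\bmat_t^{-1/2}\widehat\theta_t$, gives $\E\|\widehat\theta_t-\bar\theta_t\|_{\bmat_t^{-1}}^2\le2\sigma^2\iota_t$. By \eqref{eq:energy} and \eqref{eq:info}, $\E\|v\|_2^2\le2W+2\sigma^2CLW\le CW$.
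\end{proof}

\begin{proof}[Proof of \eqref{eq:target}]
Let $[r]$ be $r$ clipped to $[-\frac14,\frac14]$, and let $h(b,r)=g(b+[r])-[r]^2$. If $|b|\le1/2$ then $h(b,r)=b^2+2b[r]$. Otherwise $\sqrt{g(b)}\ge1/2$. In both cases,
\begin{equation}\label{eq:h}
|h(b,r)|\le2\sqrt{g(b)},\qquad h(b,\cdot)\text{ is }5\sqrt{g(b)}\text{-Lipschitz}.
\end{equation}
When $|r_i|\le1/4$, we have $g(z_i)=r_i^2+h(b_i,r_i)$. Also $g(b_i)\le2g(z_i)+2r_i^2$. So Lemma~\ref{lem:dec}(c) gives
\begin{equation}\label{eq:var}
\E\sum_{i\in\cI}a_ir_i^2\le2W,\qquad\E\sum_{i\in\cI}a_ig(b_i)\le6W.
\end{equation}

\noindent\textbf{The quadratic term.}
Fix $\omega$. Let $\mathbf M=\imat+\sum_{i\in\cI}a_i\beta_i\beta_i^\top$ and $\gamma_i=\sqrt{a_i}\,\mathbf M^{-1/2}\beta_i$. Then $\sum_i\gamma_i\gamma_i^\top\preceq\imat$ and $\|\gamma_i\|_2^2\le200s_i\le200p_i/\rho$. Apply matrix Bernstein on the span of the $\gamma_i$, with $\nu=200/\rho$. It gives $\|\sum_i\xi_i\gamma_i\gamma_i^\top\|\le50\eta$, except with probability $2ne^{-4L}$. When this bound holds,
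\[
\sum_{i\in\cI}\xi_ia_ir_i^2\le50\eta\,v^\top\mathbf Mv=50\eta\Big(\|v\|_2^2+\sum_{i\in\cI}a_ir_i^2\Big).
\]
The probability that the bound fails, or that some $i$ has $a_i\ne0$ and $|r_i|>1/4$, is at most $3ne^{-4L}$. In that case we use $\sum_i|\xi_ia_i(g(z_i)-h(b_i,r_i))|\le6n^2$. Since $n^3e^{-4L}\le\delta/n\le4\eta W$,
\begin{equation}\label{eq:quad}
\E\sum_{i\in\cI}\xi_ia_i\big(g(z_i)-h(b_i,r_i)\big)\le C\eta W.
\end{equation}

\noindent\textbf{The remaining term.}
Fix $t\in\cT$. For a vector $b=(b_i)_{i\in\cI_t}$, define
\[
\Psi_b(w)=\sup_{v'}\Big[\sum_{i\in\cI_t}\xi_ia_ih(b_i,\langle\beta_i,v'\rangle)-\frac{\eta}{L}\|v'\|_2^2\Big],\qquad V_t=\sum_{i\in\cI_t}a_ig(b_i).
\]
Fix $\omega$ and $b$. By Jensen's inequality, replacing $\xi_i$ by $\xi_i-\xi'_i$, with $\xi'$ an independent copy, can only increase the mean of $\Psi_b$. These differences are symmetric. Condition on their absolute values and apply contraction with \eqref{eq:h}. Since $\sup_{v'}[\langle y,v'\rangle-\frac\eta L\|v'\|_2^2]=\frac{L}{4\eta}\|y\|_2^2$, we get
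\[
\overline\Psi_b\le\frac{L}{4\eta}\sum_{i\in\cI_t}\frac{2}{p_i}\cdot25a_i^2g(b_i)\|\beta_i\|_2^2\le\frac{CL}{\eta\rho}V_t=C\eta V_t .
\]
By \eqref{eq:h}, Lemma~\ref{lem:scale} applies with $\kappa_i=2a_i\sqrt{g(b_i)}$, and $\sum_i\kappa_i^2\le8V_t$. Take for $b$ the random vector of Lemma~\ref{lem:dec}, and bound the supremum from below by its value at $v'=v$. This gives
\[
\E\sum_{i\in\cI_t}\xi_ia_ih(b_i,r_i)\le\frac{\eta}{L}\E\|v\|_2^2+C\eta\,\E V_t+\frac{\eta}{L}\cdot\frac{\MI(w;\bar\theta_t)}{t}.
\]
Sum over the at most $2L$ values of $t$. By \eqref{eq:var} and Lemma~\ref{lem:dec}(a,b), the total is at most $C\eta W$. Adding \eqref{eq:quad} proves \eqref{eq:target}, and with it Theorem~\ref{th:dopt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rel}]
We have $U_{\rm D}([n])=d\log(1+1/\lambda)$ and $u\le\log(1+1/\lambda)=O(\log n/\alpha)$. Taking $\delta=1/n$ gives the sample size. Let $z_{\max}=\max_i|\x_i^\top\theta|$. Then $\|\theta\|_2=\|\xmat\theta\|_2\le\sqrt n\,z_{\max}$, so the additive term in Theorem~\ref{th:dopt} is at most
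\[
2nf(\sqrt{\lambda n}\,z_{\max})\le2n(\lambda n)^{\alpha/2}f(z_{\max})\le2n^{-2}R_f(\theta).
\]
If $\rho<n$, then $2n^{-2}\le n^{-1/2}\le\eps$. Otherwise every point is kept.
\end{proof}

\section{Estimated scores suffice}\label{app:compute}

The proofs use the scores only through $s_i\ge1/n$ and through \eqref{eq:q1} or \eqref{eq:q2}. Let $V_i$ be $\tau_i$ or $Z_i$, as appropriate. Redefine $s_i$ as $1/n$ plus the average of $C\log(n/\delta)$ independent copies of $V_i$. Let $x_i^*$ be the least number with $\Pr[V_i>x_i^*]\le1/8$, so that $\Pr[V_i\ge x_i^*]\ge1/8$. By Chernoff's bound, with probability at least $1-\delta$, for every $i$ at least a sixteenth of the copies are at least $x_i^*$. Then $20s_i\ge x_i^*$, as required. Also $\E\sum_is_i\le5U([n])+1$. For $U_{\rm D}$, one copy of $(Z_i)_i$ costs at most $\log_2n$ ridge leverage computations.

\section{Proof of Theorems~\ref{th:lower} and~\ref{th:semi}}\label{app:lower}

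We use a reverse Chernoff bound~\cite{ky}. Let $B$ be binomial with success probability $p\le1/2$ and mean $m$. If $0<x\le1/2$ and $x^2m\ge3$, then $\Pr[B\le(1-x)m]\ge e^{-9x^2m}$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $N_0=\lceil\eps^{-2}\log d\rceil$. Take $J=1$ in (a) and $J=\lfloor\log_{64}d\rfloor$ in (b). For $l\in[d]$ and $0\le j<J$, group $(l,j)$ consists of $64^jN_0$ copies of $16^{-j}\mathbf e_l$. For large $d$ we have $d\le n\le d^4$. Let $E_{l,j}$ be the signed relative error of the total sampled weight of this group.

We claim that success forces $|E_{l,j}|\le5\eps$ for every group. In (a), take $T$ to be the complement of the group. In (b), fix $l$, choose $j$ maximizing $|E_{l,j}|$, and take $\theta=\mathbf e_l$ and $\tau=16^{-j}$. Group $(l,j')$ then has loss $N_04^{-j}4^{-|j-j'|}$. Since $\sum_{j'\ne j}4^{-|j-j'|}\le2/3$,
\[
\tfrac13|E_{l,j}|\le\Big|\sum_{j'}4^{-|j-j'|}E_{l,j'}\Big|\le\tfrac53\eps .
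\]

Consider a group sampled with probability $p\le1/2$ and expected count $m$. If $m<12$, it is missed with probability at least $e^{-24}$. Otherwise apply the reverse Chernoff bound with $x=\max\{10\eps,\sqrt{3/m}\}$. In both cases $|E_{l,j}|>5\eps$ with probability at least $\exp(-900\eps^2m-27)$.

The groups are independent and all succeed with probability at least $1/2$, so their failure probabilities sum to less than $1$. At least half of them therefore fail with probability at most $2/(dJ)$. Each of these has $p>1/2$ or $900\eps^2m+27\ge\log(dJ/2)$. Either way $m=\Omega(\eps^{-2}\log d)$. The expected sample size is thus $\Omega(dJ\eps^{-2}\log d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:semi}]
\emph{(a) implies (b).} Let $M(t)=\mu([0,t])$ and $A_N=N\int(1-t)^{N-1}d\mu(t)$. This is the total semivalue of $N$ copies of one nonzero vector, so $A_N\le K$. Since $A_N\ge NM(1/N)/e$, taking $N=\lfloor1/t\rfloor$ gives $M(t)\le2eKt$.

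Now take $N$ copies of each of $N$ basis vectors, so that $n=N^2$. For large $N$, each point is kept with probability
\[
p=2K(\log N)(A_N+1/N)/N\le1/2.
\]
Each direction is missed, independently, with probability at least $e^{-2pN}=N^{-4K(A_N+1/N)}$. These $N$ probabilities must sum to less than $1$. Hence $A_N\ge1/(5K)$ for large $N$. On the other hand, for every integer $r\ge1$,
\[
A_N\le NM(r/N)+2eK\sum_{j\ge r}(j+1)e^{-j/2}.
\]
Choose $r=r(K)$ so that the last term is at most $1/(10K)$. Then $M(r/N)\ge1/(10KN)$ for all large $N$. Since $M$ is nondecreasing, $M(t)\ge ct$ on $[0,1]$ for some $c>0$.

\emph{(b) implies (c).} For a monotone submodular utility, the expected marginal gain of $i$ is a continuous, nonnegative, nonincreasing function of $t$. Its nonempty superlevel sets are intervals $[0,t]$. Integrate (b) over these sets.

\emph{(c) implies (a).} Efficiency gives $\sum_i\phi_i^\mu\le c'U([n])$. For large $K$, the sampling probabilities dominate those of Theorem~\ref{th:sub} with $k=1$ and $\eps=\delta=1/2$. Apply its conclusion with $T$ equal to the sample. The set $N(T)$ has weight zero, so it is empty, and the sample spans the data.
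\end{proof}

\end{document}
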